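\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\aReg}{\alpha\text{-}\mathrm{Reg}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{P/poly}}

\begin{document}

\title{Online Learning for Maximum Tardiness:\\
The Optimal Factor Is $(1+o(1))\ln n$,\\
but Almost Linear in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Factors in Online Learning for Maximum Tardiness}
\institute{}
\maketitle

\begin{abstract}
In online learning for minimizing maximum tardiness (OMMT), a learner
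repeatedly orders $n$ jobs before seeing their processing times and due dates.
Its largest cumulative tardiness over $T$ rounds is compared with $\alpha$
times that of the best fixed order. Chen, Hatano and Takimoto obtained
$\alpha$-regret $O(n^2\sqrt T)$ for $\alpha\approx3.5\ln n$, ruled out
$\alpha<(\log_2n)/16$, and asked whether a logarithmic factor is possible in
polynomial time. We determine the optimal factor both with and without a time
limit. Without one, it is $(1+o(1))\ln n$. Moreover, for fixed $\eps>0$,
large $n$ and $\alpha=(1+\eps)\ln n$, we obtain $\alpha$-regret $O(n\log n)$,
independently of $T$ and against adaptive adversaries, and we prove a lower
bound of $\Omega(n/\log n)$. In polynomial time, a sorting rule attains
$\alpha=n$. Unless $\collapse$, no polynomial-time learner attains
$\alpha=n^{1-\eps}$, even with regret $\mathrm{poly}(n)\,T^{1-\eps}$. In the
stochastic setting with a unique optimum and gap $\Delta$, we reduce the
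regret bound of Follow-the-Leader from $O(n\log n/\Delta^2)$ to
$O(\log n/\Delta^2)$.
\end{abstract}

\section{Introduction}

Ordering jobs on one machine so that none finishes long after its due date is
among the oldest problems in scheduling. When the data are known, the problem
is easy. Lawler's algorithm~\cite{Lawler} fills the positions from the back
and finds an optimal order for arbitrary nondecreasing job costs.

Chen, Hatano and Takimoto~\cite{CHT} introduced a repeated version, called
OMMT. In each of $T$ rounds, the learner commits to an order of the same $n$
jobs and only then sees that round's processing times and due dates. Tardiness
accumulates separately for each job. The $\alpha$-regret is the learner's
largest accumulated tardiness minus $\alpha$ times the corresponding value
$\OPT_T$ of the best fixed order.

The main result of~\cite{CHT} concerns adversarial data. It gives expected
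$\alpha$-regret $O(n^2\sqrt T)$ for $\alpha\approx3.5\ln n$, and excludes
sublinear regret for $\alpha<(\log_2n)/16\approx0.09\ln n$. The algorithm
solves a mixed-integer program in every round, and its learning rate depends
on $\OPT_T$. The same paper observes that Hedge over all permutations gives
regret $O(\sqrt{Tn\log n})$. It asks for a better regret bound, and for a
polynomial-time algorithm with $\alpha=O(\log n)$. We answer both questions.

We begin with a short result for the stochastic environment. When the optimal
order is unique and has gap $\Delta$, Follow-the-Leader (FTL) has $1$-regret
$O(\log n/\Delta^2)$ (Theorem~\ref{thm:ftl}). This removes a factor $n$ from
the bound in~\cite{CHT}.

For the adversarial environment, our first main result
(Theorem~\ref{thm:upper}) is an algorithm that, for any fixed
$\eps\in(0,1/8]$, achieves
\[
  \E\Bigl[\sup_T\ \aReg_T\Bigr]=O(n\log n)
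  \qquad\text{with}\qquad
  \alpha=(1+12\eps)\ln n+2/\eps^2 .
\]
It needs neither $T$ nor $\OPT_T$, and the adversary may be adaptive. The
leading constant is optimal, since every $\alpha$ below
$H_n=1+\frac12+\dots+\frac1n$ forces linear regret
(Theorem~\ref{thm:factor}). The regret bound is optimal up to a factor
$O(\log^2n)$ (Theorem~\ref{thm:additive}).

This algorithm takes exponential time, and our second main result
(Theorem~\ref{thm:hard}) shows that efficient algorithms are far weaker.
Unless $\collapse$, no randomized polynomial-time learner has $\alpha$-regret
$\mathrm{poly}(n)\,T^{1-\eps}$ for $\alpha=n^{1-\eps}$, for any $\eps>0$. The
exponent of $n$ is tight. Sorting the jobs by their accumulated tardiness has
$n$-regret at most $n$ (Theorem~\ref{thm:sort}). The factor $n$ is also
exactly optimal among deterministic learners, whatever their running time.

These results bear on offline-to-online conversion. For linear losses, an
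efficient offline algorithm yields an efficient online one~\cite{KV}. In OMMT,
the best fixed order for an entire sequence can be computed exactly in
polynomial time~\cite[Proposition~1]{CHT}, and a logarithmic factor is
attainable online. Nevertheless, unless $\collapse$, an algorithm that is both
online and efficient loses an almost linear factor.

\subsection{Related Work}

The adversarial algorithm of~\cite{CHT} uses the reduction of Kesselheim and
Singla~\cite{KS} from vector costs to scalar costs. We use the same surrogate
loss, together with the standard small-loss analysis of Hedge~\cite{FS,LW}.
If $\OPT_T$ is known, these two ingredients already remove the $\sqrt T$ term
for some $\alpha=O(\log n)$. Our phase analysis supplies the optimal leading
constant and dispenses with knowledge of $\OPT_T$. Exponential potentials with
a guessed optimum come from online load balancing~\cite{AAFPW}. Our $H_n$
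lower bound adapts the nested-set argument of Azar, Naor and Rom~\cite{ANR}.

Computational obstacles to online decision making are known in other models.
Hazan and Koren~\cite{HK} separated offline optimization from online learning
in an oracle model, and Feige and Korman (see~\cite{Korman}) proved a
conditional lower bound for online set cover. The closest result is that of
Bampis et al.~\cite{BCEN}, who ruled out efficient $\alpha$-regret algorithms
for several min-max problems by charging a random element in each round. We
use that device as well. Their objective, however, is a sum of per-round
maxima, and its hindsight optimum is typically hard to compute. Since the
hindsight optimum of OMMT is easy, our reduction passes solutions of earlier
instances to the learner as advice. This follows the student--teacher argument
of Kraj\'{\i}\v{c}ek, Pudl\'ak and Takeuti~\cite{KPT}.

The reduction goes through a variant of AND/OR scheduling~\cite{GM} and of
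minimum monotone satisfying assignment~\cite{ABMP}. The NP-hardness ratio of
Dinur and Safra~\cite{DS} for the latter problem is subpolynomial. We need a
larger gap as a tool, and prove it in the appendix from the
Parvaresh--Vardy codes~\cite{PV} as analyzed by Guruswami, Umans and
Vadhan~\cite{GUV}. Umans~\cite{Umans} and Marx~\cite{Marx} earlier used
dispersers and hash families to create gaps for monotone problems.

\section{Preliminaries}

Let $n\ge2$, let $[n]=\{1,\dots,n\}$, and let $\Sn$ be the set of permutations
of $[n]$. We write $\sigma(j)$ for the position of job $j$, and
$Q_j(\sigma):=\{i:\sigma(i)\le\sigma(j)\}$ for the set consisting of $j$ and
its predecessors. We use Ville's inequality: a nonnegative supermartingale
that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.

\subsection{The OMMT Model}

The model is that of~\cite{CHT}. In round $t$, the learner picks
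$\sigma^{(t)}\in\Sn$ and then observes an instance
$\bm p^{(t)},\bm d^{(t)}\in\mathbb R^n_{\ge0}$. For $j\in S\subseteq[n]$, put
\[
  h_j^{(t)}(S):=\frac1n\Bigl(\sum_{i\in S}p_i^{(t)}-d_j^{(t)}\Bigr)_+,
  \qquad
  \ell_j^{(t)}(\sigma):=h_j^{(t)}(Q_j(\sigma)).
\]
Each $h_j^{(t)}$ is nondecreasing under inclusion. The instances must satisfy
$\bell^{(t)}(\sigma)\in[0,1]^n$ for all $\sigma$. With
$\bm V^{(t)}:=\sum_{s\le t}\bell^{(s)}(\sigma^{(s)})$, define
\[
  \ALG_T:=\|\bm V^{(T)}\|_\infty,
  \qquad
  \OPT_T:=\min_{\sigma\in\Sn}\Bigl\|\sum_{t\le T}\bell^{(t)}(\sigma)\Bigr\|_\infty,
\]
and $\aReg_T:=\ALG_T-\alpha\OPT_T$. We drop $\alpha$ from the notation when
$\alpha=1$.

Our lower bounds use the following instances. For a job $j$ and
$A\subseteq[n]$, the instance $\test(j,A)$ has $p_i=n$ for $i\in A\cup\{j\}$
and $p_i=0$ otherwise. Its due dates are $d_j=n(|A\cup\{j\}|-1)$ and $d_i=n^2$
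for $i\ne j$. Its losses are therefore
\begin{equation}\label{eq:test}
  \ell_j(\sigma)=\mathbf 1\{A\subseteq Q_j(\sigma)\},
  \qquad \ell_i(\sigma)=0\quad(i\ne j).
\end{equation}
Sequences can be padded with the instance $\bm p=\bm 0$, which causes no loss.

\section{Stochastic OMMT}

In this section the instances are i.i.d. Let
$\bm\mu(\sigma):=\E[\bell^{(1)}(\sigma)]$. Assume that
$\|\bm\mu(\sigma)\|_\infty$ has a unique minimizer, with value $L^\star$, and
that every other permutation has value at least $L^\star+\Delta$, where
$\Delta>0$.

\subsection{FTL}

In round $t+1$, FTL plays any permutation that attains $\OPT_t$. The analysis
in~\cite{CHT} controls the empirical losses of all $n!$ permutations. We show
that $n^2$ empirical means are enough.

\begin{theorem}\label{thm:ftl}
For every integer $\tau\ge1$, FTL satisfies
$\Prob(\sup_T\Reg_T>\tau)\le n^2e^{-\tau\Delta^2/2}$. Hence
$\E[\Reg_T]=O(\log n/\Delta^2)$, and
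$\sup_T\Reg_T=O(\log(n/\delta)/\Delta^2)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Relabel the jobs so that the minimizer is the identity. Then
$\E h_k^{(1)}([k])\le L^\star$ for all $k$. For $j<k$, move job $j$ directly
behind job $k$. This makes $Q_j=[k]$ and enlarges no other set $Q_i$. The new
permutation has value at least $L^\star+\Delta$, so
$\E h_j^{(1)}([k])\ge L^\star+\Delta$.

Let $X_t$ be the centered partial sums of an i.i.d.\ sequence in $[0,1]$. By
Hoeffding's lemma, $\exp(2\Delta X_t-t\Delta^2/2)$ is a supermartingale. By
Ville's inequality, the probability that $X_t\ge t\Delta/2$ for some
$t\ge\tau$ is at most $e^{-\tau\Delta^2/2}$. The same holds for $-X_t$.
Therefore, except with probability $n^2e^{-\tau\Delta^2/2}$, all $t\ge\tau$
satisfy
\[
  \frac1t\sum_{s\le t}h_k^{(s)}([k])<L^\star+\frac\Delta2\quad(k\in[n]),
  \qquad
  \frac1t\sum_{s\le t}h_j^{(s)}([k])>L^\star+\frac\Delta2\quad(j<k).
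\]
Suppose this is the case. Any $\sigma$ other than the identity has a last
position $k$ that is not occupied by job $k$. The job $j$ in that position has
$j<k$ and $Q_j(\sigma)=[k]$. So the identity alone attains $\OPT_t$ for every
$t\ge\tau$, and FTL plays it after round $\tau$. Each of the first $\tau$
rounds adds at most $1$ to each coordinate. Thus $\Reg_T\le\tau$ for all $T$.
\qed
\end{proof}

\section{Adversarial OMMT}

The instance of round $t$ may now depend on
$\sigma^{(1)},\dots,\sigma^{(t-1)}$, but not on the learner's random choice in
round $t$. All our lower bounds hold for sequences fixed in advance, even if
the learner knows $T$.

\subsection{Lower Bounds on \texorpdfstring{$\alpha$}{alpha}-Regret}

We first identify factors for which the regret must grow linearly in $T$.

\begin{theorem}\label{thm:factor}
Let $\alpha\ge1$.
\begin{enumerate}
\item[(a)] If $n$ divides $T$, every learner has
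$\E[\aReg_T]\ge(H_n-\alpha)T/n$ on some sequence.
\item[(b)] If $n^2$ divides $T$, every deterministic learner has
$\aReg_T\ge(n-\alpha)T/n^2$ on some sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $L:=T/n$. Draw $\sigma^\star\in\Sn$ uniformly, and let $A_m$ be the
set of its first $m$ jobs. For $m=n,n-1,\dots,1$, play $L$ rounds with
$(p_i,d_i)=(n,n(m-1))$ for $i\in A_m$ and $(p_i,d_i)=(0,n^2)$ otherwise. In
such a round, the job of $A_m$ that is scheduled last loses $1$, and all other
jobs lose $0$. Every job thus has total loss $L$ under $\sigma^\star$, so
$\OPT_T\le L$. Given $A_n,\dots,A_m$ and the learner's coins, the job in $A_1$
is uniform in $A_m$. Its expected loss in the rounds of $A_m$ is therefore
$L/m$. Hence $\E[\ALG_T]\ge H_nL$, and the claim follows by averaging over
$\sigma^\star$.

(b) Let $L:=T/n^2$, and start with $A=[n]$. In each round, play $\test(j,A)$,
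where $j$ is the job of $A$ that the learner is about to schedule last. This
job loses $1$. A stage ends when every job of $A$ has been tested at least $L$
times in it. The job tested last has then been tested exactly $L$ times in the
stage, and we delete it from $A$. We stop and pad the sequence once some job
has total loss $nL$. This happens by the end of stage $n$, and within $n^2L$
rounds. If the final stage is unfinished, we delete a job that was tested
fewer than $L$ times in it.

Now schedule the undeleted jobs first, followed by the deleted jobs in reverse
order of deletion. By~\eqref{eq:test}, only the job deleted in a stage can
lose anything in that stage. Thus $\OPT_T\le L$, while $\ALG_T=nL$.
\qed
\end{proof}

A larger factor does not remove the additive term.

\begin{theorem}\label{thm:additive}
If $\alpha\ge1$, $n\ge50\alpha^2$ and $T\ge n^2$, then every learner has
$\E[\aReg_T]\ge n/(80\alpha)$ on some sequence.
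\end{theorem}

\begin{proof}
Let $M:=\lceil4\alpha\rceil\le5\alpha$ and $L:=\lfloor n/(2M^2)\rfloor\ge1$.
Choose $M$ jobs $b_1,\dots,b_M$ as \emph{markers}, and $LM^2$ other jobs as
\emph{probes}. We build a fixed sequence, treating the probes one after
another.

For a probe $u$, take $k=1,\dots,M$ in turn, and repeat the following step $L$
times for each $k$. Let $\pi$ be the probability that the learner, after
receiving the instances built so far, schedules $u$ before $b_k$. If
$\pi<1/2$, append $\test(u,\{b_k\})$. Otherwise append $\test(b_k,\{u\})$, say
that $u$ \emph{stops at} $k$, and proceed to the next probe. In both cases the
tested job has expected loss at least $1/2$. The sequence has at most
$LM^2\cdot ML\le n^2$ rounds, and we pad it to length $T$.

A probe that never stops is tested $ML$ times. If all probes stop, some marker
is tested at least $ML$ times. Hence $\E[\ALG_T]\ge ML/2$.

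For the comparator, order the markers as $b_M,\dots,b_1$. Insert the probes
that stop at $k$ directly behind $b_k$, and put all remaining jobs at the
front. No marker loses anything. A probe that stops at $k$ loses only in its
tests against $b_k$, and the other probes lose nothing. So $\OPT_T\le L$.
Since $L\ge n/(4M^2)$,
\[
  \E[\aReg_T]\ge\frac{ML}2-\alpha L\ge\frac{ML}4\ge\frac n{16M}
  \ge\frac n{80\alpha}.
\]
\qed
\end{proof}

\begin{remark}
The model of~\cite{CHT} bounds the losses rather than the processing times. If
one also requires $p_i\le1$, our instances must be divided by $n$. This leaves
the thresholds for $\alpha$ in Theorems~\ref{thm:factor} and~\ref{thm:hard}
unchanged, but divides the bound of Theorem~\ref{thm:additive} by $n$.
\end{remark}

\subsection{Reduction to a Phased Surrogate Problem}

Fix $\eps\in(0,1/8]$. For $\theta>0$, let
\[
  \psi_\theta(\bm u):=\theta\ln\Bigl(\frac1n\sum_{j=1}^ne^{u_j/\theta}\Bigr).
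\]
Then $\psi_\theta(\bm0)=0$ and
$\|\bm u\|_\infty\le\psi_\theta(\bm u)+\theta\ln n$ for $\bm u\ge\bm0$. By the
power mean inequality, $\psi_\theta(\bm u)$ is nonincreasing in $\theta$. We
can therefore raise $\theta$ many times and pay the term $\theta\ln n$ only
once.

For $k\ge0$, put
\[
  B_k:=\frac n{\eps^4}(1+\eps)^k,
  \qquad
  \theta_k:=\frac{B_k}{1-4\eps}.
\]
The \emph{phase} of round $t$ is the least $k$ with $\OPT_{t-1}+1\le B_k$. It
is known before the round and is nondecreasing in $t$. A round $t$ of phase
$k$ satisfies $\OPT_t\le B_k$. For such a round, define
\[
  \bm g^{(t)}:=\nabla\psi_{\theta_k}(\bm V^{(t-1)}),
  \qquad
  f^{(t)}(\sigma):=\langle\bm g^{(t)},\bell^{(t)}(\sigma)\rangle .
\]
Since $\bm g^{(t)}$ is a probability vector, $f^{(t)}$ takes values in
$[0,1]$. The vector $\bm V^{(t)}$ is not reset between phases.

Given a horizon $T$, let $K$ be the phase of round $T$, and let $I_k$ be the
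set of rounds $t\le T$ in phase $k$. Write
\begin{gather*}
  S_k:=\sum_{t\in I_k}f^{(t)}(\sigma^{(t)}),
  \qquad
  F_k(\sigma):=\sum_{t\in I_k}f^{(t)}(\sigma),\\
  D_k:=\sum_{t\in I_k}
  \bigl(\psi_{\theta_k}(\bm V^{(t)})-\psi_{\theta_k}(\bm V^{(t-1)})\bigr)\ge0 .
\end{gather*}
Telescoping and monotonicity in $\theta$ give
\begin{equation}\label{eq:telescope}
  \ALG_T\le\theta_K\ln n+\sum_{k=0}^KD_k .
\end{equation}
The next lemma compares $D_k$ with the surrogate losses.

\begin{lemma}\label{lem:phase}
For every sequence of instances and decisions, and every $k$,
\[
  (1-\eps)D_k\le S_k
  \qquad\text{and}\qquad
  \min_{\sigma}F_k(\sigma)\le B_k+(1-4\eps)D_k .
\]
\end{lemma}

\begin{proof}
We may assume $I_k\ne\emptyset$. Write $\theta=\theta_k$, and note that
$\theta\ge1/\eps$. For $x\in[0,1]$,
\[
  e^{x/\theta}\le1+(e^{1/\theta}-1)x\le1+\frac{x}{(1-\eps)\theta}.
\]
The increase of $\psi_\theta$ in round $t\in I_k$ equals
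$\theta\ln\sum_jg_j^{(t)}\exp(\ell_j^{(t)}(\sigma^{(t)})/\theta)$, so it is at
most $f^{(t)}(\sigma^{(t)})/(1-\eps)$. This proves the first inequality.

For the second, let $w_j^{(t)}:=\exp(V_j^{(t)}/\theta)$ and
$\Phi_t:=\sum_jw_j^{(t)}$. Both are nondecreasing in $t$. If $t,t+1\in I_k$,
then
\[
  g_j^{(t+1)}-g_j^{(t)}
  =\frac{w_j^{(t)}}{\Phi_t}-\frac{w_j^{(t-1)}}{\Phi_{t-1}}
  \le\frac{w_j^{(t)}-w_j^{(t-1)}}{\Phi_t}.
\]
The right-hand side is nonnegative, and its sum over $j$ is
$1-\Phi_{t-1}/\Phi_t\le\ln(\Phi_t/\Phi_{t-1})$. Consequently,
\[
  \sum_j\max_{t\in I_k}g_j^{(t)}
  \le1+\sum_{t\in I_k}\ln\frac{\Phi_t}{\Phi_{t-1}}=1+\frac{D_k}\theta .
\]
Let $\sigma$ attain $\OPT_t$ at the last round $t$ of $I_k$. Under $\sigma$,
each job loses at most $B_k$ during $I_k$. Hence
$F_k(\sigma)\le B_k(1+D_k/\theta)=B_k+(1-4\eps)D_k$.
\qed
\end{proof}

\subsection{Phased Hedge}

\emph{Phased Hedge} runs Hedge on the surrogate losses and restarts it in each
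phase. In a round $t$ of phase $k$, it draws $\sigma^{(t)}$ from the
distribution
\begin{equation}\label{eq:hedge}
  P_t(\sigma)\ \propto\prod_{s<t,\ s\text{ in phase }k}
  (1-\eps)^{f^{(s)}(\sigma)} .
\end{equation}

We can sample from~\eqref{eq:hedge} by dynamic programming over subsets, as
for path kernels~\cite{TW}. Maintain $c_j(S):=\sum_sg_j^{(s)}h_j^{(s)}(S)$,
summed over the same rounds $s$. Set $Y(\emptyset):=1$ and
$Y(S):=\sum_{j\in S}(1-\eps)^{c_j(S)}Y(S\setminus\{j\})$. Starting from
$S=[n]$, choose the last job $j$ of $S$ with probability proportional to its
term in $Y(S)$, and continue with $S\setminus\{j\}$. The analogous
$(\min,\max)$ recursion on the cumulative losses computes $\OPT_t$. One round
thus takes $O(n2^n)$ real operations.

\begin{lemma}\label{lem:hedge}
With probability at least $1-\delta$, for all $T$ simultaneously,
\[
  (1-2\eps)\sum_{k=0}^KS_k\le\sum_{k=0}^K\min_\sigma F_k(\sigma)
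  +\frac{(K+1)\ln n!+\ln(1/\delta)}\eps .
\]
\end{lemma}

\begin{proof}
Consider
\[
  Z_T:=\prod_{k\ge0}\Bigl[(1+\eps)^{S_k}\cdot\frac1{n!}
  \sum_{\sigma\in\Sn}(1-\eps)^{F_k(\sigma)}\Bigr].
\]
An empty phase contributes a factor $1$, and $Z_0=1$. Condition on the first
$t-1$ rounds and on the instance of round $t$. Then $f^{(t)}$ is fixed and
$\sigma^{(t)}\sim P_t$. Let $m$ be the mean of $f^{(t)}$ under $P_t$. Since
$(1\pm\eps)^x\le1\pm\eps x$ for $x\in[0,1]$, the conditional mean of
$Z_t/Z_{t-1}$ is at most $(1+\eps m)(1-\eps m)\le1$.

By Ville's inequality, with probability at least $1-\delta$ we have
$Z_T\le1/\delta$ for all $T$. Keeping only the largest term of each sum over
$\sigma$ gives
\[
  \ln(1+\eps)\sum_{k=0}^KS_k\le\ln\frac1{1-\eps}\sum_{k=0}^K\min_\sigma F_k(\sigma)
  +(K+1)\ln n!+\ln\frac1\delta .
\]
Multiply by $(1-\eps)/\eps$. The claim follows from
$\ln(1+\eps)\ge\frac\eps{1+\eps}$, $\ln\frac1{1-\eps}\le\frac\eps{1-\eps}$ and
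$\frac{1-\eps}{1+\eps}\ge1-2\eps$.
\qed
\end{proof}

The two lemmas yield our first main result.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1/8]$, $\delta\in(0,1)$ and $\alpha:=(1+12\eps)\ln n+2/\eps^2$.
Against any adaptive adversary, with probability at least $1-\delta$, Phased
Hedge satisfies
\[
  \aReg_T\le\frac{\alpha n}{\eps^4}+\frac{\ln(1/\delta)}{\eps^2}
  \qquad\text{for all }T .
\]
In particular, $\E[\sup_T\aReg_T]\le\alpha n/\eps^4+1/\eps^2$, which is
$O(n\log n)$ for fixed $\eps$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:hedge}, and let $D:=\sum_{k\le K}D_k$.
By Lemma~\ref{lem:phase} and $(1-2\eps)(1-\eps)\ge1-3\eps$,
\[
  (1-3\eps)D\le\sum_{k\le K}B_k+(1-4\eps)D
  +\frac{(K+1)n\ln n+\ln(1/\delta)}\eps .
\]
We have $\sum_{k\le K}B_k\le(1+\eps)B_K/\eps$ and
$B_K\ge B_0(1+K\eps)\ge(K+1)n/\eps^3$. Solving for $D$ gives
\[
  D\le\frac{1+\eps}{\eps^2}B_K+\eps B_K\ln n+\frac{\ln(1/\delta)}{\eps^2}.
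\]
Since $\theta_K\le(1+8\eps)B_K$, inequality~\eqref{eq:telescope} implies
\[
  \ALG_T\le\Bigl((1+9\eps)\ln n+\frac{1+\eps}{\eps^2}\Bigr)B_K
  +\frac{\ln(1/\delta)}{\eps^2}.
\]
Either $K=0$ or $B_{K-1}<\OPT_{T-1}+1$. In both cases
$B_K\le(1+\eps)(\OPT_T+n/\eps^4)$. The first claim now follows from
$(1+\eps)(1+9\eps)\le1+12\eps$ and $(1+\eps)^2\le2$. The algorithm does not
depend on $\delta$, so integrating the tail gives the second claim.
\qed
\end{proof}

For $n\ge3$, take $\eps=\frac18(\ln n)^{-1/3}$. Together with
Theorem~\ref{thm:factor}(a), this locates the threshold.

\begin{corollary}
The infimum of the factors $\alpha$ that admit expected $\alpha$-regret $o(T)$
lies between $H_n$ and $\ln n+O((\ln n)^{2/3})$. The latter factor is attained
with expected regret $O(n(\ln n)^{7/3})$ for all $T$.
\end{corollary}

\subsection{Sorting by Cumulative Tardiness}

We turn to efficient learners. \emph{Most Tardy First} (MTF) schedules the
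jobs in nonincreasing order of $V_j^{(t-1)}$, with ties broken arbitrarily. It
uses $O(n\log n)$ operations per round and stores $n$ numbers.

\begin{theorem}\label{thm:sort}
On every sequence and for every $T$, MTF satisfies $\ALG_T\le n\OPT_T+n$.
\end{theorem}

\begin{proof}
Relabel the jobs so that the identity attains $\OPT_T$. Let
$M_j:=\max_{i\ge j}V_i^{(T)}$ and $M_{n+1}:=0$. Suppose that
$V_j^{(t-1)}>M_{j+1}$ in some round $t\le T$. Then MTF schedules $j$ before
every job $i>j$. Hence $Q_j(\sigma^{(t)})\subseteq[j]$, and $j$ loses at most
$h_j^{(t)}([j])$. These losses sum to at most $\OPT_T$. In the remaining
rounds, which form an initial segment, job $j$ accumulates at most
$M_{j+1}+1$. Thus $M_j\le M_{j+1}+\OPT_T+1$, and
$\ALG_T=M_1\le n(\OPT_T+1)$.
\qed
\end{proof}

By Theorem~\ref{thm:factor}(b), no deterministic learner has a smaller factor.

\subsection{Failure of Polynomial-Time Learning}

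Our second main result shows that MTF is almost optimal among efficient
randomized learners too.

\begin{theorem}\label{thm:hard}
Let $\eps\in(0,1)$ and $a\ge1$ be constants, and let $\alpha=n^{1-\eps}$.
Suppose that a randomized learner, given $n$ and $T$, runs in time
$\mathrm{poly}(n,T)$ and satisfies
\[
  \E[\aReg_T]\le n^aT^{1-1/a}
\]
on every fixed sequence of $T$ instances of the form $\test(j,A)$. Then
$\collapse$.
\end{theorem}

The proof presents a series of satisfiable formulas to the learner. For each
formula, a comparator that knows a satisfying assignment lets only a few jobs
be tardy, and these jobs are never used again. A learner that cannot certify
satisfiability incurs a large total loss each time.

A \emph{rule system} on the nodes $[N]$ is a list of rules $(v,A)$ with
$v\in[N]$ and $A\subseteq\{v+1,\dots,N\}$. Node $1$ is the \emph{root}. A set
$C\subseteq[N]$ is \emph{closed} if it contains the root and meets $A$ for
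every rule $(v,A)$ with $v\in C$.

\begin{lemma}\label{lem:gap}
For every $\gamma\in(0,1)$, there is a polynomial-time map from 3-CNF formulas
$\varphi$ to rule systems with the following properties. The number $N$ of
nodes and the number $R$ of rules depend only on the number $m$ of clauses,
and $N\ge m$. For all sufficiently large $m$:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some closed set has size at most
$N^\gamma$;
\item[(b)] otherwise, every closed set has size at least $N^{1-\gamma}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:gap} contains the proof.

We encode a rule system by tests on $n:=2N$ jobs. Given $\varphi$ and an
injection $\iota:[N]\to[n]$, let $\mathcal L(\varphi,\iota)$ be the list that
consists of
\begin{itemize}
\item one \emph{size test} $\test(\iota(v),\{\iota(1)\})$ for each node $v$, and
\item $N$ copies of the \emph{rule test} $\test(\iota(v),\iota(A\cup\{1\}))$
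for each rule $(v,A)$.
\end{itemize}
Its length is $J:=N(1+R)$. For $\sigma\in\Sn$, let
$C(\sigma):=\{v:\sigma(\iota(v))\ge\sigma(\iota(1))\}$. Call $\sigma$ a
\emph{certificate} for $(\varphi,\iota)$ if $C(\sigma)$ is closed and has size
less than $N^{1-\gamma}$. This condition can be checked in polynomial time.
For large $m$, it implies that $\varphi$ is satisfiable.

\begin{lemma}\label{lem:list}
The list $\mathcal L(\varphi,\iota)$ has the following properties.
\begin{enumerate}
\item[(a)] If $\sigma$ is not a certificate, its loss, summed over all jobs
and all entries of the list, is at least $N^{1-\gamma}$.
\item[(b)] Let $C$ be closed. Suppose that $\sigma$ schedules
$\iota([N]\setminus C)$ before $\iota(C)$, and schedules $\iota(C)$ in
increasing order of the nodes. Then $\sigma$ incurs loss only on the size
tests of the nodes in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:test}, the size tests cost $|C(\sigma)|$ in total. This
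proves the claim if $C(\sigma)$ is closed. Otherwise, some rule $(v,A)$ has
$v\in C(\sigma)$ and $A\cap C(\sigma)=\emptyset$. Then all of $\iota(A)$
precedes $\iota(1)$, which is scheduled no later than $\iota(v)$. Each of the
$N$ copies of this rule test costs $1$.

(b) If $v\notin C$, then $\iota(v)$ precedes $\iota(1)$, so every test of
$\iota(v)$ costs $0$. If $v\in C$ and $(v,A)$ is a rule, there is a node
$w\in A\cap C$. Since $w>v$, job $\iota(w)$ follows $\iota(v)$, and the rule
test costs $0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $\gamma:=\eps/3$, and fix a large $m$. All
formulas below have $m$ clauses. Let $n=2N$ and
$K:=\lfloor N^{1-\gamma}\rfloor$. Choose an integer $L=\mathrm{poly}(m)$ such
that
\begin{equation}\label{eq:L}
  n\sqrt{nL}+n^a(KL)^{1-1/a}\le L/J .
\end{equation}
The learner is always run with horizon $T:=KL$. A \emph{block} for
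$(\varphi,\iota)$ consists of $L$ independent uniform draws from
$\mathcal L(\varphi,\iota)$.

For $b=1,\dots,K$, we try to choose an injection $\iota_b$, a satisfiable
formula $\varphi_b$, and a closed set $C_b$ of its rule system with
$|C_b|\le N^\gamma$. We say that the jobs in $\iota_b(C_b)$ \emph{retire} at
step $b$. Suppose that the first $b-1$ steps are complete. At most
$KN^\gamma\le N$ jobs have retired, so we can fix an injection $\iota_b$ that
avoids them.

Consider the following procedure $\mathcal A_b$ on input $\varphi$. It runs
the learner on fresh blocks for
\[
  (\varphi_1,\iota_1),\ \dots,\ (\varphi_{b-1},\iota_{b-1}),\ (\varphi,\iota_b),
\]
and accepts if the learner plays a certificate for $(\varphi,\iota_b)$ during
the last of these blocks. The procedure never accepts an unsatisfiable
formula. If it accepts every satisfiable formula with probability at least
$1/2$, we stop. Otherwise, we let $\varphi_b$ be a satisfiable formula that is
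accepted with probability less than $1/2$, and take $C_b$ from
Lemma~\ref{lem:gap}(a).

We claim that the construction stops. Suppose not, and run the learner on all
$K$ blocks. The first $b$ blocks are distributed as in
$\mathcal A_b(\varphi_b)$. So in each round, with probability at least $1/2$,
the learner's permutation is not a certificate for the current block. The test
of that round is independent of this permutation. By
Lemma~\ref{lem:list}(a), the expected sum of the job losses in each round is
at least $N^{1-\gamma}/(2J)$. Averaging over the $2N$ jobs and using
$K\ge N^{1-\gamma}/2$, we get
\begin{equation}\label{eq:alg}
  \E[\ALG_T]\ge\frac{KL}{2N}\cdot\frac{N^{1-\gamma}}{2J}
  \ge\frac{N^{1-2\gamma}}8\cdot\frac LJ .
\end{equation}

Now let $\sigma^\star$ schedule the jobs that never retire first, followed by
\[
  \iota_K(C_K),\ \iota_{K-1}(C_{K-1}),\ \dots,\ \iota_1(C_1),
\]
each in increasing order of the nodes. These sets are disjoint. A job of
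$\iota_b([N]\setminus C_b)$ retires after step $b$ or never, so it precedes
$\iota_b(C_b)$. Thus Lemma~\ref{lem:list}(b) applies to every block. Under
$\sigma^\star$, a job loses only on its own size test in the block where it
retires. Its total loss is therefore either $0$ or binomial with parameters
$L$ and $1/J$. The largest deviation of these binomial variables from $L/J$
has expectation at most the square root of the sum of their variances. Hence
$\E[\OPT_T]\le L/J+\sqrt{nL}$.

The sequence is independent of the learner's coins, so we may average the
assumed regret bound over it. With $\alpha\le n$ and~\eqref{eq:L}, this gives
\[
  \E[\ALG_T]\le(\alpha+1)\frac LJ=\bigl((2N)^{1-3\gamma}+1\bigr)\frac LJ .
\]
For large $m$, this contradicts~\eqref{eq:alg}, which proves the claim.

So for every large $m$, some $\mathcal A_b$ decides satisfiability of
$m$-clause formulas with one-sided error at most $1/2$. It runs in polynomial
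time when given $\varphi_1,\dots,\varphi_{b-1}$ and $\iota_1,\dots,\iota_b$ as
advice, and its uniform draws can be simulated by coin flips with negligible
error. Repeating it and fixing the coins~\cite{Adleman} yields
polynomial-size circuits for 3-SAT.
\qed
\end{proof}

\section{Conclusion and Future Work}

The optimal factor for adversarial OMMT is $(1+o(1))\ln n$ for randomized
learners and exactly $n$ for deterministic ones. Unless $\collapse$, efficient
randomized learners cannot improve the factor $n$ by any fixed power of $n$.
Three questions remain. Is the randomized threshold exactly $H_n$? Where
between $n/\log n$ and $n\log n$ does the optimal regret lie for
$\alpha=(1+\eps)\ln n$, and how small is it when all processing times are at
most $1$? Does Theorem~\ref{thm:hard} hold with the conclusion
$\mathrm{NP}=\mathrm{RP}$?

\appendix

\section{Omitted Proofs}\label{app:gap}

It remains to prove Lemma~\ref{lem:gap}. Symbols introduced below are local to
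this appendix, and we write a rule $(v,A)$ as $v\to A$.

\subsection{Parvaresh--Vardy Fingerprints}

The following lemma is a simplified form of the expansion argument
of~\cite{GUV}. We include its proof so that the exact statement can be
checked. Let $\mathcal P_d$ be the set of polynomials in $\F_q[X]$ of degree
less than $d$.

\begin{lemma}\label{lem:pv}
Let $q,h\ge2$ be powers of two, and let $d,s\ge1$. There are additive maps
$\phi_r:\mathcal P_d\to\F_q^s$ for $r\in\F_q$, computable in time
$\mathrm{poly}(q,h,d,s)$, with the following properties.
\begin{enumerate}
\item[(a)] The first coordinate of $\phi_r(f)$ is $f(r)$.
\item[(b)] If $W\subseteq\F_q^s$ and $|W|<h^s$, then at most $|W|$ polynomials
$f$ satisfy $\phi_r(f)\in W$ for at least $shd$ values of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\in\F_q[X]$ be irreducible of degree $d$. In characteristic two, such a
polynomial can be found deterministically in time
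$\mathrm{poly}(d,\log q)$~\cite{Shoup}. Put $f_i:=f^{h^i}\bmod E$ and
$\phi_r(f):=(f_0(r),\dots,f_{s-1}(r))$. These maps are additive because $h$ is
a power of the characteristic. Property (a) holds because $f_0=f$.

For $0\le e\le|W|$, let $e_0,\dots,e_{s-1}$ be the base-$h$ digits of $e$.
There are $|W|+1$ such exponents. Hence some nonzero polynomial
\[
  P(Z_0,\dots,Z_{s-1})=\sum_{e=0}^{|W|}c_e\prod_{i<s}Z_i^{e_i},
  \qquad c_e\in\F_q,
\]
vanishes on $W$. Suppose that $\phi_r(f)\in W$ for at least $shd$ values of
$r$. The univariate polynomial $P(f_0,\dots,f_{s-1})$ vanishes at these values
and has degree less than $shd$, so it is zero. Reducing modulo $E$ gives
$\sum_ec_ef^e=0$ in the field $\F_q[X]/(E)$. The nonzero polynomial
$\sum_ec_eZ^e$ has at most $|W|$ roots in this field.
\qed
\end{proof}

\subsection{A Gadget}

Fix $s:=\lceil8/\gamma\rceil$. Let $h$ be the least power of two greater than
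$8sm$, and put $q:=h^3$.

We first rewrite $\varphi$ as a summation problem. Introduce one bit for each
of its $3m$ literal occurrences, standing for the value of the underlying
variable. Agreement among the occurrences of each variable is expressed by
fewer than $3m$ homogeneous linear equations over $\F_2$. Each of the seven
settings of the three bits of clause $i$ that make a literal true contributes
a vector to the left-hand sides. Let $Y_i$ be the set of these vectors, read
as coefficient vectors of polynomials in $\mathcal P_{3m}$. Then $|Y_i|\le7$,
and
\begin{equation}\label{eq:sum}
  \varphi\text{ is satisfiable}\iff
  y_1+\dots+y_m=0\text{ for some }y_1\in Y_1,\dots,y_m\in Y_m .
\end{equation}

Take the maps $\phi_r$ of Lemma~\ref{lem:pv} with $d=3m$, so that $shd<h^2$.
For $\bm r=(r_0,\dots,r_s)\in\F_q^{s+1}$, write
$\phi_{\bm r}(f):=(\phi_{r_0}(f),\dots,\phi_{r_s}(f))$.

The \emph{gadget} has a root, one \emph{leaf} for each element of $\F_q^s$,
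and one \emph{state} $[\bm r,i,\bm a]$ for all $\bm r\in\F_q^{s+1}$,
$0\le i\le m$ and $\bm a=(a_0,\dots,a_s)\in(\F_q^s)^{s+1}$. Its rules are
\begin{align*}
  \text{root}&\to\{[\bm r,0,\bm0]\}
    &&\text{for each }\bm r,\\
  [\bm r,i,\bm a]&\to\{\text{leaf }a_j\}
    &&\text{for each }j=0,\dots,s,\\
  [\bm r,i,\bm a]&\to\{[\bm r,i+1,\bm a+\phi_{\bm r}(y)]:y\in Y_{i+1}\}
    &&\text{if }i<m,\\
  [\bm r,m,\bm a]&\to\emptyset
    &&\text{if }\bm a\ne\bm0 .
\end{align*}
Number the root first, then the states by increasing $i$, and then the leaves.
All rules then point forward, as a rule system requires. With
$c:=3(s+1)^2+1$, the number of nodes is
\[
  N_0=1+q^s+(m+1)q^{(s+1)^2}\le(m+2)q^{(s+1)^2}\le h^c .
\]

\begin{lemma}\label{lem:gadget}
If $\varphi$ is satisfiable, the gadget has a closed set with at most $h^4$
leaves. Otherwise, every closed set has at least $h^s$ leaves.
\end{lemma}

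\begin{proof}
Given a solution of~\eqref{eq:sum}, let $z_i:=y_1+\dots+y_i$, so that
$z_0=z_m=0$. The root, all states $[\bm r,i,\phi_{\bm r}(z_i)]$ and all leaves
$\phi_r(z_i)$ form a closed set. It has at most $(m+1)q\le h^4$ leaves.

Now let $\varphi$ be unsatisfiable. Suppose that a closed set has leaf set $W$
with $|W|<h^s$. Call $f\in\mathcal P_{3m}$ \emph{heavy} if $\phi_r(f)\in W$
for at least $h^2$ values of $r$. By Lemma~\ref{lem:pv}(b), fewer than $h^s$
polynomials are heavy. The zero polynomial is heavy, because the first two
kinds of rules force $0\in W$.

Fix $\bm r$, and follow the rules from $[\bm r,0,\bm0]$ inside the closed set.
By additivity, we obtain $y_i\in Y_i$ whose partial sums $z_0=0,z_1,\dots,z_m$
satisfy
\[
  \phi_{r_j}(z_i)\in W\quad\text{for all }i,j,
  \qquad
  \phi_{r_j}(z_m)=0\quad\text{for all }j .
\]
By~\eqref{eq:sum}, $z_m\ne0$. We charge $\bm r$ to one polynomial, as follows.
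\begin{itemize}
\item If some $z_i$ is not heavy, charge $\bm r$ to the first such $z_i$. It
is the sum of a heavy polynomial and an element of $Y_1\cup\dots\cup Y_m$, so
there are at most $7mh^s$ possibilities for it. Each $r_j$ is one of the fewer
than $h^2$ values $r$ with $\phi_r(z_i)\in W$.
\item Otherwise, charge $\bm r$ to the heavy polynomial $z_m$, for which there
are at most $h^s$ possibilities. By Lemma~\ref{lem:pv}(a), each $r_j$ is one
of the fewer than $3m\le h^2$ roots of $z_m$.
\end{itemize}
Each of these polynomials is charged by at most $h^{2(s+1)}$ tuples. Counting
all tuples gives
\[
  h^{3(s+1)}\le(7m+1)\,h^s\,h^{2(s+1)},
\]
that is, $h\le7m+1$. This contradicts $h>8sm$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

The gadget has a polynomial gap, but it has far more than $h^s$ nodes. We
therefore arrange copies of it in layers of equal width. For an unsatisfiable
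formula, a closed set will be forced to use a constant fraction of the copies
in the last layer.

\begin{proof}
Let $\rho:=sc$ and $\lambda:=3c$. These are constants, and all constants
hidden below depend only on $\gamma$. Let $h'$ be the largest power of two
with $\rho h'(\rho+s)\le q$. Then $h'=\Omega(q)$, and $h'\ge2$ for large $m$.
Apply Lemma~\ref{lem:pv} over the same field, with $(h',\rho+s,\rho)$ in place
of $(h,d,s)$. Identifying $\mathcal P_{\rho+s}$ with $\F_q^\rho\times\F_q^s$,
we obtain maps
\[
  \phi'_r:\F_q^\rho\times\F_q^s\to\F_q^\rho\qquad(r\in\F_q).
\]

Take one copy of the gadget for each pair $(l,u)$ with $0\le l\le\lambda$ and
$u\in\F_q^\rho$, and call $l$ its \emph{layer}. For all $l<\lambda$,
$u\in\F_q^\rho$, $a\in\F_q^s$ and $r\in\F_q$, add the rule
\[
  \text{leaf $a$ of copy }(l,u)\ \to\
  \{\text{root of copy }(l+1,\phi'_r(u,a))\}.
\]
Number the nodes layer by layer, starting with copy $(0,0)$. The result is a
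rule system whose root is the root of that copy. It can be built in polynomial
time. Its numbers of nodes and of rules, counted with repetitions, depend only
on $m$. We have
\[
  N=(\lambda+1)q^\rho N_0=(\lambda+1)h^{3sc}N_0\ge m,
  \qquad
  N^\gamma\ge h^{3sc\gamma}\ge h^{24c}.
\]

Suppose that $\varphi$ is satisfiable. Starting with copy $(0,0)$, use the
closed set of Lemma~\ref{lem:gadget} in every copy whose root is required.
Each such copy requires at most $h^4q=h^7$ roots in the next layer. The
resulting closed set has size at most
$(\lambda+1)h^{7\lambda}N_0=O(h^{22c})$. For large $m$, this is at most
$N^\gamma$.

Suppose that $\varphi$ is unsatisfiable, and let $C$ be closed. Let $U_l$ be
the set of $u$ for which $C$ contains the root of copy $(l,u)$. Then
$|U_0|\ge1$. For $u\in U_l$, the restriction of $C$ to copy $(l,u)$ is closed
in the gadget. By Lemma~\ref{lem:gadget}, there are at least $h^s|U_l|$ pairs
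$(u,a)$ such that $C$ contains leaf $a$ of copy $(l,u)$. If $l<\lambda$, each
of these pairs satisfies $\phi'_r(u,a)\in U_{l+1}$ for all $q$ values of $r$.
Lemma~\ref{lem:pv}(b) with $W=U_{l+1}$ now gives
\[
  |U_{l+1}|\ge\min\{h^s|U_l|,\ (h')^\rho\}.
\]
Since $h^{s\lambda}=q^\rho\ge(h')^\rho$, induction on $l$ yields
\[
  |C|\ge|U_\lambda|\ge(h')^\rho=\Omega(q^\rho)=\Omega(N/h^c).
\]
As $N^\gamma\ge h^{24c}$, this is at least $N^{1-\gamma}$ for large $m$.
\qed
\end{proof}

\end{document}
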